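# Tight Limits on Sparsifying the Representer Theorem for Shapelet-based Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the representer theorem of Suehiro et al. (2020) for Multiple-Instance Learning (MIL) can be sparsified. That theorem expands every shapelet over all training instances, and the number of instances kept governs the cost of prediction. Suppose that a convex combination of shapelet-based classifiers has margin $\rho$. We construct distributions on which every convex combination with error at most $\varepsilon$ uses $\Omega(\rho^{-4}\log(1/\varepsilon))$ distinct instances. An ordinary kernel classifier needs only $\Theta(\rho^{-2})$. Our bound holds for the Gaussian kernel. If half of the margin is to be retained, it also holds for freely chosen points, such as $k$-means centers, and for time series. Allowing negative weights reduces the number to $O(\rho^{-2}\log(1/\rho)\log(1/\varepsilon))$. A second construction shows that no function of the shapelet features improves on this, so even the factor $\log(1/\rho)$ is necessary. In both cases we prove bounds that match up to absolute constants for every bag size.

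## 1 Introduction

In MIL, a label is attached to a finite set $B$ of instances, called a bag. Given a kernel $K$ with feature map $\Phi$, Suehiro et al. (2020) study the hypotheses

$$
g(B)=\sum_u w_u h_u(B),\qquad h_u(B)=\max_{x\in B}\langle u,\Phi(x)\rangle. \tag{1}
$$

Here $w$ is a probability vector, and the *shapelets* $u$ range over the unit ball of the feature space. Their representer theorem allows each shapelet to be written as $\sum_{z\in P_S}\alpha_z\Phi(z)$, where $P_S$ is the set of training instances. We call the points $z$ in these expansions *representers*.

Each distinct representer must be stored and compared with every instance of a test bag. As $P_S$ is often very large, Suehiro et al. propose two reductions: an $\ell_1$ constraint on $\alpha$, and the replacement of $P_S$ by a small set of $k$-means centers. Their generalization bound remains valid after either reduction, but it does not say whether an accurate hypothesis still exists. This leaves a basic question. If some hypothesis (1) has margin $\rho$, how many representers does the whole classifier need?

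### 1.1 Our Contributions

For bags of at most $r$ instances and target error $\varepsilon$, put

$$
L=\ln\frac1\varepsilon,\qquad q=\min\Big\{\frac rL,\ \frac1{\rho^2}\Big\}. \tag{2}
$$

We prove that the worst-case number of representers, chosen optimally among the instances, has the following order.

| Combination of the features $h_u(B)$ | Any bag size | Large bags ($r\ge L/\rho^2$) |
|---|---|---|
| Convex combination, or any monotone function | $Lq/\rho^2$ | $L/\rho^4$ |
| Signed combination, or any function | $L\ln(1+q)/\rho^2$ | $L\ln(1/\rho)/\rho^2$ |

The main results are the lower bounds (Theorems 1 and 2). They use the Gaussian kernel and place no restriction on the number of shapelets, the sample size or the running time. The matching upper bounds (Theorem 3) hold for every kernel with $K(x,x)\le1$.

The first row also covers the $k$-means reduction. No placement of the representers in the instance space beats it while retaining margin $\rho/2$.

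A comparison of the two rows shows that nonnegativity of the weights in (1) has a nearly quadratic cost. This is so even though the data are separated with nonnegative weights.

### 1.2 Comparison to Related Work

The closest result is due to Cotter et al. (2013), who give tight bounds on the number of support vectors of an ordinary kernel classifier. In our notation this is the case $r=1$, and the answer is $\Theta(\rho^{-2})$. For separable data the upper bound also follows from the perceptron (Graepel et al., 2000). Our constructions reuse the standard idea behind such lower bounds, which is to spread a unit vector over about $\rho^{-2}$ orthogonal directions.

A voting classifier with margin $\rho$ can be reduced to $O(L/\rho^2)$ voters (Freund, 1995; Schapire et al., 1998). Sparsifying each voter then gives $O(L/\rho^4)$ representers. Lower bounds for voters and for support vectors do not multiply in this way, because shapelets can share representers. For $r=1$, for example, the whole combination collapses to one shapelet.

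Methods that construct artificial expansion points go back to Burges (1996) and were applied to MIL by Fu et al. (2013). Cesa-Bianchi et al. (2015) prove lower bounds for kernel methods at training time. We know of no earlier lower bound beyond $\Omega(\rho^{-2})$ for the problem studied here.

### 1.3 Connection to Shapelet Learning for Time Series

Shapelet Learning (SL) treats a time series as the bag of its subsequences of a fixed length. This is the setting for which Suehiro et al. introduce the $k$-means reduction. Such bags are special because their instances overlap, so a lower bound for MIL does not automatically apply to them. Theorem 4 shows that the bound $\Omega(L/\rho^4)$ does.

## 2 Preliminaries

Let $K$ be a kernel with $K(x,x)\le1$, let $\mathbb H$ be its Hilbert space, and let $U$ be the unit ball of $\mathbb H$. We write $u(x)=\langle u,\Phi(x)\rangle$. For a finite set $Z$ of points, let

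$$
\mathbb H_Z=\operatorname{span}\{\Phi(z):z\in Z\},\qquad U_Z=U\cap\mathbb H_Z .
$$

For $V\subseteq U$, the set of finite convex combinations of $\{h_u:u\in V\}$ is denoted by $\operatorname{conv}(H_V)$.

Let $D$ be a finitely supported distribution of labeled bags $(B,y)$ with $y\in\{\pm1\}$. Let $P_D$ be the set of instances in its support, so that $P_S\subseteq P_D$ for every training sample $S$. The error and the margin loss are

$$
\mathcal E_D(f)=\Pr_D[f(B)\ne y],\qquad \mathcal E_{D,\gamma}(g)=\Pr_D[y\,g(B)<\gamma].
$$

We call $D$ an *$(r,\rho)$-distribution* if its bags have at most $r$ instances and $\mathcal E_{D,\rho}(g)=0$ for some $g\in\operatorname{conv}(H_U)$.

A *rule on $Z$* is a map $f$ from bags to $\{\pm1\}$ that depends only on the features $(h_v(B))_{v\in U_Z}$. It is *monotone* if $f(B)\le f(B')$ whenever $h_v(B)\le h_v(B')$ for all $v\in U_Z$. In particular, $\operatorname{sign}(g-\theta)$ is a monotone rule on $Z$ for every $g\in\operatorname{conv}(H_{U_Z})$ and $\theta\in\mathbb R$.

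Throughout, $r\ge1$, $0<\rho\le1$ and $0<\varepsilon\le1/100$, and $L,q$ are given by (2). The Gaussian kernel is $K(x,z)=e^{-\|x-z\|^2/2}$ on $\mathbb R^\ell$. Other bandwidths follow by rescaling. The symbols $c$ and $\rho_0$ denote small positive absolute constants, which we do not optimize.

## 3 Lower Bound for Convex Combinations

**Theorem 1.** *Let $\rho\le\rho_0$. For the Gaussian kernel in a dimension $\ell$ polynomial in $L/\rho$, there is an $(r,\rho)$-distribution $D$ such that the following hold whenever $|Z|\le cLq/\rho^2$.*

*(i) If $Z\subseteq P_D$, then $\mathcal E_D(f)>\varepsilon$ for every monotone rule $f$ on $Z$.*

*(ii) If $Z\subseteq\mathbb R^\ell$ is arbitrary, then $\mathcal E_{D,\rho/2}(g-\theta)>\varepsilon$ for every $g\in\operatorname{conv}(H_{U_Z})$ and $\theta\in\mathbb R$.*

The proof is in Appendix B. The idea is as follows. A bag consists of about $Lq$ groups. Each instance has a random *height* and carries a signed *token*, which is one of about $\rho^{-2}$ directions reserved for its group. In a positive bag, a group has one instance, with a positive token. In a negative bag, a group has an instance with a negative token, and a decoy with a positive token placed one step lower.

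If the representers miss a token, its sign cannot be read. If they expose it, the decoy looks like a positive instance whose height is shifted by one step. The heights fluctuate over about $\sqrt q$ steps, so about $Lq$ such shifts are needed to decide the label. Each group then costs about $\rho^{-2}$ representers.

**Comparison with the representer theorem.** Take $\varepsilon=1/100$ and $r=\lceil\rho^{-2}\rceil$. By the bound of Sabato and Tishby (2012), as stated in Section 5 of Suehiro et al. (2020), a hypothesis (1) with margin $\rho$ on $m$ random bags has error $O(\log(mr)\log m/(\rho\sqrt m))$ with high probability. Thus $\tilde O(\rho^{-2})$ bags suffice for learning, and they contain $\tilde O(\rho^{-4})$ instances. By Theorem 1, an accurate convex combination must keep $\Omega(\rho^{-4})$ of them. On this problem, the set $P_S$ can be reduced by at most a polylogarithmic factor.

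## 4 Lower Bound for Arbitrary Rules

MILES (Chen et al., 2006) combines shapelet features with signed weights. The Shapelet Transform (Hills et al., 2014) passes them to an arbitrary classifier. The next theorem covers both kinds of rule.

**Theorem 2.** *Let $\rho\le\rho_0$. For the Gaussian kernel in a dimension polynomial in $L/\rho$, there is an $(r,\rho)$-distribution $D$ with the following property. If $Z\subseteq P_D$ and $|Z|\le cL\ln(1+q)/\rho^2$, then $\mathcal E_D(f)>\varepsilon$ for every rule $f$ on $Z$.*

Here the label slightly biases each of about $\ln q$ binary digits of a height. The true height is covered by a chain of decoys, each of which rounds it upward at a different precision. A shapelet can discount a decoy only through its token, and finer decoys draw their tokens from larger sets. We choose the sizes so that a representer yields only $O(\rho^2/\ln q)$ information about the label, at whichever precision it is spent. The proof is in Appendix C.

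## 5 Matching Upper Bounds

**Theorem 3.** *Let $D$ be an $(r,\rho)$-distribution for any kernel with $K(x,x)\le1$.*

*(i) There are $Z\subseteq P_D$ with $|Z|=O(Lq/\rho^2)$ and $g\in\operatorname{conv}(H_{U_Z})$ such that $\mathcal E_{D,\rho/2}(g)\le\varepsilon$.*

*(ii) There are $Z\subseteq P_D$ with $|Z|=O(L\ln(1+q)/\rho^2)$ and a finite sum $g=\sum_{v\in U_Z}w_vh_v$ with $\sum_v|w_v|=O(\ln(2/\rho))$ such that $\mathcal E_{D,\rho/2}(g)\le\varepsilon$.*

Part (ii) uses the multilevel Monte Carlo method of Heinrich (1998) and Giles (2008). We sample many coarse approximations of shapelets, which are cheap, and correct them with a few differences between finer and coarser approximations. These differences are where the negative weights enter. A direct application would lose two logarithmic factors. We remove one by charging all levels to the norm of the shapelet, and Theorem 2 shows that the other is necessary. The proof is in Appendix D.

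## 6 Lower Bound for SL

We identify a real-valued time series with the bag of all its contiguous subsequences of length $\ell$.

**Theorem 4.** *Let $\rho\le\rho_0$. There are a subsequence length $\ell$ and a finitely supported distribution $D$ of labeled time series of a common length, both lengths polynomial in $L/\rho$, such that the following hold for the Gaussian kernel.*

*(i) $\mathcal E_{D,\rho}(g-\theta)=0$ for some $g\in\operatorname{conv}(H_U)$ and $\theta\in\mathbb R$.*

*(ii) If $Z\subseteq\mathbb R^\ell$ and $|Z|\le cL/\rho^4$, then $\mathcal E_{D,\rho/2}(g-\theta)>\varepsilon$ for every $g\in\operatorname{conv}(H_{U_Z})$ and $\theta\in\mathbb R$.*

Unlike in Theorems 1 and 2, the separating hypothesis here uses a threshold. The proof of Theorem 3 is unaffected by a threshold, so this bound is also tight. The proof of Theorem 4 is in Appendix E.

## 7 Conclusion and Future Work

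We determined the worst-case number of representers of a shapelet-based classifier, up to constants, in terms of the margin, the bag size and the error. For large bags, convex combinations need $\rho^{-4}\log(1/\varepsilon)$ representers, and clustering cannot avoid this cost while keeping half of the margin. Signed combinations need $\rho^{-2}\log(1/\rho)\log(1/\varepsilon)$, which is optimal among all functions of the features.

Two questions remain. Theorem 2 assumes that the representers are instances, and we have not determined how much signed combinations gain from free placement. Also, Theorem 3 is an existence result. It would be useful to have a boosting algorithm that attains part (ii) directly.

## Appendix A: Tools for the Lower Bounds

### A.1 Basic facts

For probability mass functions $p,p'$, the Cauchy–Schwarz inequality gives Le Cam's inequality (see Tsybakov, 2009):

$$
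\sum\min\{p,p'\}\ \ge\ \tfrac12\Big(\sum\sqrt{pp'}\Big)^2. \tag{3}
$$

The sum on the right is called the *affinity*. It is multiplicative over product distributions.

For the Gaussian kernel, the functions $e^{-\|x\|^2/2}x^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathbb H$. In particular,

$$
\operatorname{lin}_w(x)=e^{-\|x\|^2/2}\langle w,x\rangle
$$

has norm $\|w\|$. If a unit vector $b$ is orthogonal to $x$ and to every point of $Z$, then

$$
v(x+\lambda b)=e^{-\lambda^2/2}\,v(x)\qquad(v\in\mathbb H_Z,\ \lambda\in\mathbb R), \tag{4}
$$

since this holds for each $v=\Phi(z)$ with $z\in Z$.

Fix

$$
t=10^{-5},\qquad \Lambda=\sqrt{2\ln(1/t)},\qquad n=\lfloor(20\rho)^{-2}\rfloor .
$$

For $\rho\le\rho_0$ we have $20\rho\le n^{-1/2}\le29\rho$, and hence

$$
4\sqrt{5t/n}<\rho. \tag{5}
$$

For a unit vector $b$, let $\phi_b=\Phi(\Lambda b)-\Phi(-\Lambda b)$. Then $\|\phi_b\|^2=2(1-t^4)$. For $x\perp b$,

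$$
\phi_b(x)=0,\qquad \phi_b(x\pm\Lambda b)=\pm(1-t^4)e^{-\|x\|^2/2}. \tag{6}
$$

In particular, $\phi_b\perp\phi_{b'}$ when $b\perp b'$.

### A.2 Arbitrary representers expose few tokens

The following lemma replaces (4) when the representers are unrestricted.

**Lemma 1.** *Let $\mathcal T\subseteq\mathbb R^\ell$ be an orthonormal set of tokens, and let $Z\subseteq\mathbb R^\ell$ be finite. We can declare at most $2|Z|$ tokens exposed, and the rest hidden, so that the following holds. For every $v\in\mathbb H_Z$ there are numbers $\eta_b(v)\ge0$ with*

$$
|v(x+\Lambda b)-v(x-\Lambda b)|\le\eta_b(v)\quad(b\text{ hidden},\ x\perp\mathcal T),
\qquad
\sum_{b\text{ hidden}}\eta_b(v)^2\le4t\|v\|^2 .
$$

*Proof.* Let $F=\operatorname{span}\mathcal T$ and $E=F^\perp$. The kernel factorizes, so $\mathbb H=\mathbb H_E\otimes\mathbb H_F$, where the factors are the Gaussian kernel spaces on $E$ and $F$. Let $V\subseteq F$ be the span of the $F$-components of the points of $Z$, and let $P_V$ be the orthogonal projection onto $V$. Declare $b$ exposed if $\|P_Vb\|^2>1/2$. Since $\sum_b\|P_Vb\|^2=\dim V\le|Z|$, at most $2|Z|$ tokens are exposed.

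Let $\Pi$ be the orthogonal projection of $\mathbb H_F$ onto the closed span of $\Phi_F(V)$. Taking inner products with $\Phi_F(z)$ for $z\in V$ shows that

$$
\Pi\Phi_F(x)=e^{-\|x-P_Vx\|^2/2}\,\Phi_F(P_Vx)\qquad(x\in F).
$$

For hidden tokens, put $\chi_b=\Pi(\Phi_F(\Lambda b)-\Phi_F(-\Lambda b))$ and $A_{bb'}=\langle P_Vb,P_Vb'\rangle$. The last display gives

$$
\langle\chi_b,\chi_{b'}\rangle=4t^2\sinh(\Lambda^2A_{bb'}).
$$

We have $0\preceq A\preceq I$, and the diagonal entries of $A$ are at most $1/2$. By the Schur product theorem, the entrywise powers of $A$ satisfy

$$
A^{\circ k}\preceq I\circ A^{\circ(k-1)}\preceq2^{1-k}I\qquad(k\ge1).
$$

Expanding $\sinh$ in its power series, we see that the Gram matrix of the $\chi_b$ has operator norm at most $8t^2\sinh(\Lambda^2/2)\le4t$.

Let $(f_a)$ be an orthonormal basis of $\mathbb H_E$. Every $v\in\mathbb H_Z$ has the form $\sum_af_a\otimes v_a$ with $v_a$ in the range of $\Pi$. Set $\eta_b(v)^2=\sum_a\langle v_a,\chi_b\rangle^2$. For $x\in E$,

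$$
v(x+\Lambda b)-v(x-\Lambda b)=\sum_af_a(x)\langle v_a,\chi_b\rangle .
$$

As $\sum_af_a(x)^2=1$, the first claim follows from Cauchy–Schwarz. The second follows from the bound on the Gram matrix and $\sum_a\|v_a\|^2=\|v\|^2$. ∎

### A.3 Reduction to large bags

**Lemma 2.** *It suffices to prove Theorems 1 and 2 for $r\ge400L$.*

*Proof.* Since $L\ln(1+q)\le Lq\le r$, we only need a lower bound $\Omega(r/\rho^2)$ when $r<400L$.

If $400\ln100\le r<400L$, apply the theorems with $\varepsilon'=e^{-r/400}\in(\varepsilon,1/100]$. The corresponding parameters are $L'=r/400$ and $q'=400$, which give the required bound.

If $r<400\ln100$, we need a bound $\Omega(\rho^{-2})$. Take orthonormal tokens $b_1,\dots,b_n$, and let $D$ be uniform on the $2n$ labeled singletons $(\{y\Lambda b_i\},y)$. By (6), the shapelet $(2n)^{-1/2}\sum_i\phi_{b_i}\in U$ has margin at least $\rho$. Let $|Z|\le n/8$.

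If $Z\subseteq P_D$, then by (4) the two bags with index $i$ have identical features for at least $7n/8$ indices. Every rule on $Z$ therefore has error at least $7/16$.

For arbitrary $Z$, Lemma 1 exposes at most $n/4$ tokens. Let $g=\sum_vw_vh_v\in\operatorname{conv}(H_{U_Z})$. By Cauchy–Schwarz, the numbers $\sum_vw_v\eta_{b_i}(v)$ have sum at most $\sqrt{4tn}$ over the hidden tokens. By (5), at most $n/4$ of them are at least $\rho$. For at least $n/2$ indices, the values of $g$ on the two bags thus differ by less than $\rho$. Hence $\mathcal E_{D,\rho/2}(g-\theta)\ge1/4$ for every $\theta$. ∎

## Appendix B: Proof of Theorem 1

Assume $r\ge400L$, and set

$$
M=\Big\lfloor\min\big\{\sqrt{r/(34L)},\ t\sqrt n\big\}\Big\rfloor,\quad
J=\lceil16M^2L\rceil,\quad
\delta=\frac1{t\sqrt n},\quad
\mu=\frac{M+1}2 .
$$

For $\rho\le\rho_0$ we have $M\ge2$, $M\delta\le1$, $2J\le r$ and $M^2=\Omega(q)$. It is therefore enough to treat

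$$
|Z|\le nM^2L/800. \tag{7}
$$

### B.1 The distribution

Name the standard basis vectors $e_0,\dots,e_J$ and $b_{ij}$, for $i\in[n]$ and $j\in[J]$. The $b_{ij}$ are the tokens. For a height $k\in\{0,\dots,M\}$, define

$$
x^\pm_{ij}(k)=k\delta\,e_j+\sqrt{1-k^2\delta^2}\,e_0\pm\Lambda b_{ij}.
$$

For $\mathbf k=(k_1,\dots,k_J)\in[M]^J$, define the bags

$$
B^+(i,\mathbf k)=\{x^+_{ij}(k_j):j\in[J]\},\qquad
B^-(i,\mathbf k)=\{x^-_{ij}(k_j),\ x^+_{ij}(k_j-1):j\in[J]\}.
$$

The heights will have the distribution

$$
p(k)=\frac2{M+1}\sin^2\frac{\pi k}{M+1}\quad(k\in[M]),\qquad p(k)=0\ \text{ otherwise}.
$$

This is the discrete form of the classical density with least Fisher information on an interval (see Bickel, 1981). Its mean is $\mu$. The identity $\sin((k-1)\omega)+\sin((k+1)\omega)=2\cos\omega\sin(k\omega)$ and the bound $\cos\omega\ge e^{-\omega^2}$ on $[0,\pi/3]$ give

$$
\sum_k\sqrt{p(k)p(k+1)}=\cos\frac\pi{M+1}\ge e^{-10/M^2}. \tag{8}
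$$

Draw $y\in\{\pm1\}$ and $i\in[n]$ uniformly and $\mathbf k\sim p^{\otimes J}$, all independently. Let $\bar k$ be the average of the $k_j$. By Hoeffding's inequality, the event $\mathcal A=\{|\bar k-\mu|\le1/4\}$ fails with probability at most $2e^{-J/(8M^2)}\le\varepsilon$. Let $D$ be the law of $(B^y(i,\mathbf k),y)$ conditioned on $\mathcal A$.

### B.2 The margin

Put

$$
u_j=\operatorname{lin}_{e_j}+\frac1{2(1-t^4)\sqrt n}\sum_{i=1}^n\phi_{b_{ij}}-\mu\delta\,\Phi(0). \tag{9}
$$

Each of the three terms has norm at most $1$. Every instance $x$ satisfies $e^{-\|x\|^2/2}=te^{-1/2}$. Together with (6), this gives

$$
\sqrt{en}\;u_j\big(x^\pm_{ij'}(k)\big)=
\begin{cases}k\pm\frac12-\mu,&j'=j,\\-\mu,&j'\ne j.\end{cases} \tag{10}
$$

Since $k_j\ge1$, it follows that $h_{u_j}(B^y(i,\mathbf k))=(k_j-\mu+y/2)/\sqrt{en}$. On $\mathcal A$, the hypothesis $\frac1J\sum_jh_{u_j/3}$ therefore has margin at least $1/(12\sqrt{en})\ge\rho$. So $D$ is an $(r,\rho)$-distribution.

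### B.3 Pairing positive and negative bags

Suppose that at most $2|Z|$ tokens have been declared exposed, and let $G_i=\{j:b_{ij}\text{ is exposed}\}$. An *$i$-pair* consists of the two triples

$$
(+,i,\mathbf k)\quad\text{and}\quad(-,i,\mathbf k+\mathbf 1_{G_i}),
$$

where both height vectors lie in $[M]^J$. Each instance $x^+_{ij}(k_j)$ of the positive bag has a *partner* in the negative bag:

- If $j\in G_i$, the partner is the same point $x^+_{ij}(k_j)$, which appears as the decoy.
- If $j\notin G_i$, the partner is $x^-_{ij}(k_j)$, which differs only in the sign of a hidden token.

**Lemma 3.** *Assume (7), and let $W$ be a set of triples. Suppose that, for at least $3n/4$ indices $i$, the set $W$ contains a member of every $i$-pair. Then $\Pr[W\mid\mathcal A]>\varepsilon$.*

*Proof.* We have $\sum_i|G_i|\le nM^2L/400$, so $|G_i|\le M^2L/100$ for at least $3n/4$ indices. At least $n/2$ indices satisfy both this bound and the hypothesis. Fix such an index. Distinct $i$-pairs are disjoint, so (3) and (8) give

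$$
\Pr[W\mid i]\ge\frac12\sum_{\mathbf k}\min\{p^{\otimes J}(\mathbf k),\,p^{\otimes J}(\mathbf k+\mathbf 1_{G_i})\}
\ge\frac14e^{-20|G_i|/M^2}\ge\frac14\varepsilon^{1/5}.
$$

Hence $\Pr[W\mid\mathcal A]\ge\frac18\varepsilon^{1/5}-\varepsilon$. This exceeds $\varepsilon$ because $\varepsilon<1/32$. ∎

*Proof of Theorem 1(i).* Declare a token exposed if it occurs in a point of $Z$. At most $|Z|$ tokens are exposed. By (4), every $v\in U_Z$ takes the same value at an instance and at its partner. The bags $B^+,B^-$ of any pair thus satisfy $h_v(B^+)\le h_v(B^-)$ for all $v\in U_Z$. A monotone rule must misclassify one of them. Apply Lemma 3 to the set of misclassified triples. ∎

*Proof of Theorem 1(ii).* Take the exposed tokens from Lemma 1. For later use, we rely only on the weaker estimate

$$
\sum_{b\text{ hidden}}\eta_b(v)^2\le5t\qquad(v\in U_Z). \tag{11}
$$

For $g=\sum_vw_vh_v\in\operatorname{conv}(H_{U_Z})$, put

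$$
E_i=\sum_vw_v\Big(\sum_{j\notin G_i}\eta_{b_{ij}}(v)^2\Big)^{1/2}.
$$

Comparing instances with their partners gives $g(B^+)\le g(B^-)+E_i$ for every $i$-pair. By Cauchy–Schwarz and (11), $\frac1n\sum_iE_i\le\sqrt{5t/n}$. Markov's inequality and (5) then give $E_i<\rho$ for at least $3n/4$ indices. For these indices, $g-\theta$ cannot have margin $\rho/2$ on both bags of a pair. Apply Lemma 3 to the triples on which the margin is below $\rho/2$. ∎

## Appendix C: Proof of Theorem 2

Assume $r\ge400L$. Let $Q$ be the largest integer such that

$$
12^Q\le\min\{r/(33L),\ (256\rho)^{-2}\}.
$$

For $\rho\le\rho_0$ we have $Q\ge1$ and $Q=\Omega(\ln(1+q))$. Let $n_0$ be the largest multiple of $4^Q$ that is at most $Q(256\rho)^{-2}$. Then $n_0\ge4^Q$ and $n_0=\Omega(Q/\rho^2)$, so it suffices to treat $|Z|\le n_0L/8$. Set

$$
J=\lceil32\cdot4^QL\rceil,\qquad\Delta=\frac1{4\sqrt{n_0Q}},\qquad\mu=\frac{2^Q-1}2 .
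$$

### C.1 The distribution

Take vectors $e_1,\dots,e_J$ and, for each group $j\in[J]$ and level $s\in\{0,\dots,Q\}$, a set $\mathcal T_{js}$ of $n_04^{-s}$ tokens. All these vectors together are orthonormal. For a height $0\le k\le2^Q-1$ and a token $b$, define

$$
a(k)=\tfrac14+k\Delta,\qquad\lambda(k)=\sqrt{2\ln(1/a(k))},\qquad x_j(k,b)=e_j+\lambda(k)b .
$$

Since $2^Q\Delta\le1/4$, we have $1/4\le a(k)\le1/2$ and $\lambda(k)\ge1$.

Draw $y$ uniformly. Given $y$, draw independent bits $\sigma_{js}$, for $j\in[J]$ and $0\le s<Q$, with

$$
\Pr[\sigma_{js}=1\mid y]=\tfrac12(1+y2^{-s-1}).
$$

Let $k_j=\sum_s2^s\sigma_{js}$. For $0\le s\le Q$, let $k_j^{(s)}$ be obtained from $k_j$ by setting its $s$ lowest bits to $1$. Then

$$
k_j=k_j^{(0)}\le k_j^{(1)}\le\dots\le k_j^{(Q)}=2^Q-1,\qquad k_j^{(s)}<k_j+2^s. \tag{12}
$$

Independently of everything else, draw each $b_{js}$ uniformly from $\mathcal T_{js}$. Group $j$ of the bag consists of the *floor* $x_j(0,b_{j0})$ and the *level-$s$ instances* $x_j(k_j^{(s)},b_{js})$ for $0\le s\le Q$. The bag has at most $J(Q+2)\le33\cdot12^QL\le r$ instances.

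We have $\mathbb E[k_j\mid y]=\mu+yQ/4$. By Hoeffding's inequality, the event $\mathcal A=\{y(\bar k-\mu)\ge Q/8\}$ fails with probability at most $\exp(-J/(32\cdot4^Q))\le\varepsilon$. Let $D$ be the law of the labeled bag conditioned on $\mathcal A$.

### C.2 The margin

Let $u_j=\operatorname{lin}_{w_j}$, where

$$
w_j=e_j-4\Delta\sum_{s=1}^Q2^s\sum_{b\in\mathcal T_{js}}b .
$$

Then $\|u_j\|^2=1+16\Delta^2n_0Q=2$. The function $\sqrt e\,u_j$ vanishes on the other groups. It equals $a(0)$ on the floor of group $j$, and $a(k_j)$ on the level-$0$ instance. On the instance of level $s\ge1$, its value is

$$
a(k_j^{(s)})\big(1-4\Delta2^s\lambda(k_j^{(s)})\big)\le a(k_j^{(s)})-2^s\Delta\le a(k_j),
$$

by (12). Hence $h_{u_j}(B)=a(k_j)/\sqrt e$. The floors ensure that $h_{-\Phi(0)}(B)=-1/(4\sqrt e)$. Consequently, the hypothesis

$$
g=\frac1{2J}\sum_jh_{u_j/2}+\frac12h_{-2a(\mu)\Phi(0)}\ \in\operatorname{conv}(H_U)
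$$

satisfies $g(B)=\Delta(\bar k-\mu)/(4\sqrt e)$. On $\mathcal A$, its margin is at least $\sqrt{Q/n_0}/(128\sqrt e)\ge\rho$.

### C.3 The information in the features

Fix $Z\subseteq P_D$ and a rule $f$ on $Z$. Call a token exposed if it occurs in a point of $Z$, so that at most $|Z|$ tokens are exposed. We first work without conditioning on $\mathcal A$, and we fix the drawn tokens. Let $s_j$ be the least $s$ for which $b_{js}$ is exposed, with $s_j=Q+1$ if there is none. Put $d_j=\max\{s_j-1,0\}$.

**Lemma 4.** *Given the drawn tokens, the features $(h_v(B))_{v\in U_Z}$ depend only on the bits $\sigma_{js}$ with $s\ge d_j$.*

*Proof.* Suppose that $d_j\ge1$. The tokens $b_{j0},\dots,b_{jd_j}$ are then hidden. For each such token $b$, equation (4) gives

$$
v(x_j(k,b))=a(k)\,v(e_j)\qquad(v\in U_Z),
$$

which is affine in $k$. By (12), the heights of the levels below $d_j$ lie between the height of the floor and that of level $d_j$. Deleting those levels therefore changes no feature, whatever the sign of $v(e_j)$.

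Make this deletion in every group with $d_j\ge1$. In each group, what remains is the floor and the levels $s\ge d_j$. These depend only on the stated bits. ∎

The two conditional laws of $\sigma_{js}$ given $y=\pm1$ have squared affinity $1-4^{-s-1}$. A group with $s_j=Q+1$ reveals no bits. For any other group, the inequality $1-x\ge e^{-4x/3}$ on $[0,1/4]$ gives

$$
\prod_{s=d_j}^{Q-1}(1-4^{-s-1})\ge\exp\big(-\tfrac49\,4^{-d_j}\big)\ge\exp(-2\cdot4^{-s_j}).
$$

Let $X=\sum_{j,s}4^{-s}\,\mathbf 1[b_{js}\text{ is exposed}]$. By Lemma 4 and (3), the error of $f$ given the tokens is at least $\frac14e^{-2X}$.

A token of level $s$ is drawn with probability $4^s/n_0$. Hence $\mathbb EX\le|Z|/n_0\le L/8$. By Jensen's inequality, the error of $f$ is at least $\frac14\varepsilon^{1/4}$. After conditioning on $\mathcal A$, we obtain

$$
\mathcal E_D(f)\ge\tfrac14\varepsilon^{1/4}-\varepsilon>\varepsilon,
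$$

because $\varepsilon<1/16$. ∎

## Appendix D: Proof of Theorem 3

Write the separating hypothesis as $g^*=\mathbb E_uh_u$, where $u$ has a finitely supported distribution on $U$. All sets below are subsets of the finite set $P_D$. Let $d(u,Z)$ be the distance from $u$ to $\mathbb H_Z$, and let $u_Z$ be the orthogonal projection of $u$ onto $\mathbb H_Z$.

We use the basic step of matching pursuit (Mallat and Zhang, 1993):

$$
d(u,Z\cup\{x\})^2\le d(u,Z)^2-(u-u_Z)(x)^2. \tag{13}
$$

To verify it, subtract $(u-u_Z)(x)\,\Phi(x)$ from $u-u_Z$ and use $\|\Phi(x)\|\le1$. We also use

$$
|h_u(B)-h_v(B)|\le\max_{x\in B}|(u-v)(x)|. \tag{14}
$$

### D.1 Convex combinations

Since $Lq=\min\{r,L/\rho^2\}$, it suffices to prove the following two bounds.

*The bound $O(r/\rho^2)$.* Let $\lambda=\rho^2/(4r)$, and choose $Z$ to minimize $\mathbb E_ud(u,Z)^2+\lambda|Z|$. Comparison with the empty set gives $|Z|\le1/\lambda$. By minimality and (13), $\mathbb E_u(u-u_Z)(x)^2\le\lambda$ for every $x\in P_D$. By (14), the hypothesis $g=\mathbb E_uh_{u_Z}$ is then within $\sqrt{r\lambda}=\rho/2$ of $g^*$ on every bag in the support.

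*The bound $O(L/\rho^4)$.* Draw $\lceil32L/\rho^2\rceil$ independent shapelets $u$. By Hoeffding's inequality, the average of their classifiers has margin below $3\rho/4$ on a fixed bag with probability at most $\varepsilon$. Some draw therefore has margin loss at most $\varepsilon$ at level $3\rho/4$.

For each drawn $u$, choose $Y$ to minimize $d(u,Y)^2+(\rho/4)^2|Y|$. As above, $|Y|\le16/\rho^2$ and $|(u-u_Y)(x)|\le\rho/4$ on $P_D$. Replace $u$ by $u_Y$, and let $Z$ be the union of the sets $Y$. ∎

### D.2 Signed combinations

If $r\le L$, then $q\le2\ln(1+q)$, and part (i) suffices. Assume that $r>L$.

**Approximations at all levels.** Put

$$
\gamma_s=2^s\rho/4,\qquad p=\lceil\log_2(4/\rho)\rceil,\qquad\lambda=\gamma_0^2/L,
$$

and define

$$
\psi_s(u,Z)=\min_Y\big\{d(u,Z\cup Y)^2+\gamma_s^2|Y|\big\}\in[0,1]\qquad(-1\le s\le p).
$$

Choose a common set $Z_0$ that minimizes

$$
\sum_{s=0}^p2^{-s}\,\mathbb E_u\psi_s(u,Z_0)+\lambda|Z_0| .
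$$

Comparison with the empty set gives $|Z_0|\le2L/\gamma_0^2$. For $0\le s\le p$, let $Y_s(u)$ attain $\psi_s(u,Z_0)$, and let $u_s=u_{Z_0\cup Y_s(u)}$. Since $\gamma_p\ge1$, we may take $Y_p(u)=\emptyset$. For all $x\in P_D$,

$$
|(u-u_s)(x)|\le\gamma_s,\qquad
\mathbb E_u(u-u_s)(x)^2\le2^s\lambda. \tag{15}
$$

Both inequalities follow from (13) and minimality. For the first, add $x$ to $Y_s(u)$. For the second, add $x$ to $Z_0$, which decreases each $\psi_s(u,Z_0)$ by at least $(u-u_s)(x)^2$.

Using $Y_s(u)$ as a candidate at level $s-1$ gives

$$
\psi_s(u,Z_0)-\psi_{s-1}(u,Z_0)\ge\tfrac34\gamma_s^2|Y_s(u)|.
$$

Summing over $s$, we obtain

$$
\sum_{s=0}^p4^s|Y_s(u)|\le\frac4{3\gamma_0^2}. \tag{16}
$$

**The estimator.** For $0\le s<p$, let $F_s(u)=h_{u_s}-h_{u_{s+1}}$. On each bag in the support, (14) and (15) give $|F_s(u)|\le3\gamma_s$ and $\mathbb E_uF_s(u)^2\le6r\lambda2^s$. Therefore

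$$
\mathbb E_uF_s(u)^2\le9\gamma_0^2\,4^s\min\{1,2^{-s}r/L\}.
$$

Let $A=\sum_{s=0}^{p-1}\min\{1,2^{-s}r/L\}$. Then

$$
1\le A\le\min\{p,\ 3+\log_2(r/L)\}\le3+\log_2q .
$$

Put $T=\lceil44AL\rceil$. With independent copies $u^{s,i}$ of $u$, define

$$
g=\mathbb E_uh_{u_p}+\sum_{s=0}^{p-1}\frac1{4^sT}\sum_{i=1}^{4^sT}F_s(u^{s,i}).
$$

The absolute values of its weights sum to at most $2p+1$. Its expectation is $\mathbb E_uh_{u_0}$, which is within $\gamma_0=\rho/4$ of $g^*$.

**Accuracy.** Fix $(B,y)$ in the support. The variance of $g(B)$ is at most $9\gamma_0^2A/T$, and each centered summand has absolute value at most $6\gamma_0/T$. Bernstein's inequality gives

$$
\Pr[y\,g(B)<\rho/2]\le\exp\Big(-\frac T{18A+4}\Big)\le\varepsilon^2 .
$$

By Markov's inequality, $\mathcal E_{D,\rho/2}(g)\le\varepsilon$ with probability at least $1-\varepsilon$.

**Size.** The term $\mathbb E_uh_{u_p}$ uses only $Z_0$. By (16), the expected number of further representers is at most

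$$
\sum_{s=0}^{p-1}4^sT\,\mathbb E_u\big(|Y_s(u)|+|Y_{s+1}(u)|\big)\le\frac{5T}{3\gamma_0^2}.
$$

With probability at least $1/2$, the number is at most twice this bound. Some draw therefore has both the required accuracy and $O(AL/\rho^2)$ representers. ∎

## Appendix E: Proof of Theorem 4

We need one more property of the Gaussian kernel.

**Lemma 5.** *Fix $\ell$, $N$ and $R$. The union of the sets $U_Z$, over all sets $Z$ of at most $N$ points of norm at most $R$ in $\mathbb R^\ell$, is relatively compact in $\mathbb H$.*

*Proof.* Let $v=\sum_z\alpha_z\Phi(z)\in U_Z$. In the basis of Appendix A.1, its coefficients are $m_\nu/\sqrt{\nu!}$, where $m_\nu=\sum_z\alpha_ze^{-\|z\|^2/2}z^\nu$. If all $\nu_i<N$, then $|m_\nu|\le(N!)^{\ell/2}$, because $\|v\|\le1$.

In the index $\nu_i$, the numbers $m_\nu$ satisfy the linear recurrence with characteristic polynomial $\prod_z(X-z_i)$. This polynomial is monic of degree at most $N$, and its coefficients have absolute sum at most $(1+R)^N$. Induction on $|\nu|$ gives

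$$
|m_\nu|\le(N!)^{\ell/2}(1+R)^{N|\nu|}.
$$

The coefficients of all such $v$ are thus dominated by a single square-summable sequence. ∎

**The time series.** Take the construction of Appendix B with $r$ large enough that $M=\lfloor t\sqrt n\rfloor$. The right side of (7) is then $\Omega(L/\rho^4)$. Let $\ell$ be the dimension of that construction plus two, and let $\Gamma>0$.

To encode a bag, list its instances, writing each one twice if the bag is positive. Replace each instance $x$ by the block $(\Gamma,x,-\Gamma)\in\mathbb R^\ell$. Put $\ell$ zeros before the first block, between consecutive blocks, and after the last block. Every resulting series has length $(4J+1)\ell$.

For $-\ell<s\le\ell$, let $T_s$ shift a vector of $\mathbb R^\ell$ by $s$ positions and fill with zeros. Write $\hat x=(0,x,0)$ and $C_s=T_s(\Gamma,0,\dots,0,-\Gamma)$. The subsequences of length $\ell$ are exactly

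$$
C_s+T_s\hat x\qquad(x\in B,\ -\ell<s\le\ell).
$$

The points $C_s$ are at mutual distance at least $\Gamma$. We show that the theorem holds for all sufficiently large $\Gamma$.

*Proof of (i).* Delete the last term of (9). Interpret the remaining terms on $\mathbb R^\ell$, using $\hat e_j$ and $\hat b_{ij}$, and translate the resulting function by $C_0$. This gives a shapelet $u'_j$ of norm at most $2$.

On the subsequences with $s=0$, the values of $\sqrt{en}\,u'_j$ are those in (10) increased by $\mu$. Their maximum is at least $1/2$. On the other subsequences, the values tend to $0$ as $\Gamma\to\infty$. For large $\Gamma$, the hypothesis $\frac1J\sum_jh_{u'_j/3}$ with threshold $\theta=\mu/(3\sqrt{en})$ therefore has the margin computed in Appendix B.2. ∎

*Proof of (ii).* Suppose that, along a sequence $\Gamma\to\infty$, there are sets $Z$ satisfying (7) and hypotheses $g-\theta$ on them with margin loss at most $\varepsilon$. Enumerate each $Z$. Pass to a subsequence on which $|Z|$ is constant and each distance between two of the points $z$, $C_s$ either stays bounded or tends to infinity.

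Staying at bounded distance is an equivalence relation, and the points $C_s$ lie in different classes. Let $Z_\kappa$ be the set of representers in class $\kappa$, and write $Z_s$ for those in the class of $C_s$.

Translations are unitary on $\mathbb H$, and they tend weakly to zero as the translation vector tends to infinity. This is immediate for kernel functions and follows in general by density. The convergence of the inner products is uniform over compact sets. By Lemma 5, the spaces $\mathbb H_{Z_\kappa}$ are therefore asymptotically orthogonal to one another. Each is also asymptotically orthogonal to $\Phi(C_s+T_s\hat x)$, unless $C_s$ belongs to its class.

It follows that every $v\in U_Z$ decomposes as $\sum_\kappa v_\kappa$, with $v_\kappa\in\mathbb H_{Z_\kappa}$ and

$$
\sum_\kappa\|v_\kappa\|^2\le1+o(1),\qquad
v(C_s+T_s\hat x)=v_s(C_s+T_s\hat x)+o(1). \tag{17}
$$

The error terms are uniform in $v$, $s$ and the instance $x$.

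For each $s$, apply Lemma 1 to $Z_s$ and to the nonzero vectors among the $T_s\hat b_{ij}$. These are distinct standard basis vectors. The rest of each subsequence with shift $s$ is orthogonal to all of them, as the lemma requires. Declare a token $b$ exposed if $T_s\hat b$ is exposed for some $s$. At most $\sum_s2|Z_s|\le2|Z|$ tokens are exposed.

Now flip the sign of a hidden token $b$ in an instance. The subsequences with $T_s\hat b=0$ do not change. By (17), the value of $v$ on each of the others changes by at most

$$
\eta_b(v):=\Big(\sum_{s:\,T_s\hat b\ne0}\eta_{T_s\hat b}(v_s)^2\Big)^{1/2}+o(1).
$$

The number of tokens does not depend on $\Gamma$. Hence $\sum_{b\text{ hidden}}\eta_b(v)^2\le4t+o(1)$, and (11) holds for large $\Gamma$.

The proof of Theorem 1(ii) now applies, with the subsequences of each instance compared to those of its partner at the same shift. It gives margin loss greater than $\varepsilon$, which is a contradiction. ∎
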